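# UNIVERSAL STARTING LENGTHS FOR CONCAVE COST COMMUNICATION NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sen's local procedure for network synthesis starts by giving each arc an arbitrary length and routing every requirement on a shortest chain. We ask whether lengths chosen from the map alone can make this first routing good for every requirement matrix. The network is undirected and uncapacitated. An arc costs its mileage times a nondecreasing concave function of its flow, and the function is common to all arcs and vanishes at zero.

For a complete network on $N$ nodes whose mileages obey the triangle inequality, we construct lengths whose routing is within a factor $O(\log^5N)$ of the global optimum, for all requirements and all such functions simultaneously. For Euclidean distances in the plane the factor is $O(\log N)$. For an arbitrary connected network with positive integer mileages of total $W$, the factor is $2^{O(\sqrt{\log W\log\log W})}$. Later iterations of the procedure preserve these guarantees.

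## CHAPTER 1

### 1.1 Introduction

The procedure in Chapter 3 of Sen's thesis [S-1], due to Yaged [Y-1], alternates two operations. It routes all requirements on shortest chains, and it replaces the lengths by the marginal costs of the resulting flows. Step 0 leaves the first lengths free and suggests Euclidean distance. Sen has no bound on the quality of the outcome, and so he tries many starting points.

A small calculation shows that the start matters. Take $N$ cities, no three on a line, with one channel required between each pair. Let $y$ channels cost $\sqrt y$ per mile, and let $\Sigma$ be the sum of all the distances. With Euclidean starting lengths every pair is joined directly. The marginal costs are then proportional to the distances, and the procedure stops at cost $\Sigma$. But some city has total distance at most $2\Sigma/N$ to the others, and routing everything through it costs at most $2\Sigma/\sqrt N$.

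This leads to our question. *Is there one starting point that is good whatever the requirements and the cost curve turn out to be?*

### 1.2 Difficulties in Choosing the Lengths

Sen distinguishes extreme points in chain space from extreme points in arc space. The former assign any single chain to each pair. The latter arise when all the chains are shortest for one set of lengths, which is a much stronger condition.

Good requirement-independent routings are known in chain space [G-2], but Step 0 cannot prescribe chains. If we shorten a trunk route to attract long-distance traffic, we also attract nearby local traffic, which may be sent on a long detour. Two trunk routes that cross also create new routes that we did not intend. Nor can we keep only a spanning tree: on a ring of $N$ unit arcs, some adjacent pair would travel $N-1$ miles.

### 1.3 Formulation and Results

The network is connected and undirected, and arc $m$ has mileage $w_m>0$. Write $d$ for the distance in miles. A flow pattern with arc flows $y_m$ costs
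$$Z=\sum_m w_m f(y_m),$$
where $f$ is nondecreasing and concave and $f(0)=0$. A jump at $0$ is allowed. Let $Z^{\rm opt}$ be the least cost of meeting the requirements $r_{ij}\ge0$. For a node set $K$, let $\mathrm{St}(K)$ be the least mileage of a tree containing $K$.

**Definition:** Positive arc lengths $\ell$ are *$\alpha$-universal* if each pair $x,z$ has a unique $\ell$-shortest chain $P(x,z)$ and, for every node set $K$, the union of the chains $P(x,z)$ with $x,z\in K$ has mileage at most $\alpha\,\mathrm{St}(K)$.

**Theorem 1.1:** A complete network on $N$ nodes whose mileages obey the triangle inequality has $O(\log^5N)$-universal lengths. If the metric has bounded doubling dimension, as in the Euclidean plane, it has $O(\log N)$-universal lengths.

**Theorem 1.2:** A connected network with positive integer mileages of total $W\ge4$ has $2^{O(\sqrt{\log W\log\log W})}$-universal lengths.

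Both constructions are randomized, and their output always has the stated property. The expected time is polynomial in the input size for Theorem 1.1, and in $W$ for Theorem 1.2. The next lemma converts the theorems into cost guarantees.

**Lemma 1.1:** For all requirements and all $f$ as above, the shortest-chain routing for $\alpha$-universal lengths costs at most $1.6\,\alpha Z^{\rm opt}$. So does every later iterate of Sen's procedure.

**Proof:** Let $y$ be our arc flows. By concavity, some optimal pattern $y^*$ uses one chain per pair [S-1, Lemmas 1.1 and 1.2]. Fix $t>0$ and select each pair $ij$ independently with probability $1-e^{-r_{ij}/t}$.

Consider the union of the optimal chains of the selected pairs. Applying the definition to the node set of each of its components shows that the union of our chains for these pairs has at most $\alpha$ times its mileage. Taking expectations,
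$$\sum_m w_m(1-e^{-y_m/t})\le\alpha\sum_m w_m(1-e^{-y^*_m/t}).$$
Since $(1-1/e)\min(1,u)\le1-e^{-u}\le\min(1,u)$, the claim holds for the cost function $\min(y,t)$. On the finitely many values $y_m,y_m^*$, the function $f$ agrees with a nonnegative combination of such functions. So the claim holds for $f$.

Each later iteration minimizes a linear upper bound on $Z$ that is exact at the current flows. Hence the cost never rises. ||

We need two more elementary tools. The first is the random shift argument of [M-1, F-2].

**Lemma 1.2:** Let $d$ be a metric on a set $V$ of at most $n$ points, $n\ge2$, and put $\lambda=\lceil\log_2n\rceil$. Let $\emptyset\ne C\subseteq V$ and $b>0$. There are shifts $\sigma_c\in[0,4b\lambda]$, $c\in C$, such that, with
$$\psi(x)=\min_{c\in C}\,(d(x,c)+\sigma_c),$$
each $x\in V$ has at most $8\lambda$ points $c$ satisfying $d(x,c)+\sigma_c\le\psi(x)+b$.

**Proof:** Put $\sigma_c=4b\lambda-X_c$, where the $X_c$ are independent exponential variables of mean $b$. Fix $x$ and suppose $|C|>8\lambda$. Condition on which $8\lambda$ of the values $X_c-d(x,c)$ are largest, and on all the other values. By lack of memory, each of these $8\lambda$ exceeds the largest remaining value by more than $b$ with probability at least $1/e$, independently. So the total failure probability is at most $ne^{-4\lambda}+n(1-1/e)^{8\lambda}<1/2$. Success can be checked directly. ||

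**Lemma 1.3:** For $s>0$, any node set $K$ can be divided into at most $2\,\mathrm{St}(K)/s+1$ groups of diameter at most $s$.

**Proof:** Walk around a least tree containing $K$, and cut the walk into pieces of mileage at most $s$. ||

## CHAPTER 2

Before giving the constructions we survey the nearest results.

Awerbuch and Azar [A-4] route on a random tree. The embeddings of [F-1] give an expected ratio $O(\log N)$, and the spanning trees of [A-1] give $O(\log N\log\log N)$. A spanning tree is a shortest-chain routing. These guarantees, however, hold in expectation for requirements fixed in advance, and the ring shows that no one tree serves all requirements.

Gupta, Hajiaghayi and Räcke [G-2] introduced oblivious network design. They fix chains without knowing the requirements or $f$, and obtain the ratio $O(\log^2N)$. Their chains are not required to be shortest for any common lengths. Even chains that intersect consistently, as in Sen's Proposition 3.2, need not be realizable by lengths [B-1, C-1].

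Jia, Lin, Noubir, Rajaraman and Sundaram [J-1] introduced universal Steiner trees. Such a tree serves every set $K$ that contains one prescribed root. The bounds are $O(\log^2N)$ for complete metric networks [G-2] and, for general networks, first $2^{O(\sqrt{\log N})}$ [B-2] and then $O(\log^7N)$ [B-3].

Universal lengths do more, since their shortest-chain tree from *every* root is a universal Steiner tree. Our ratios do not improve the bounds for one root or for unrestricted chains. What is new is that a single set of lengths serves all pairs. We know of no earlier subpolynomial bound of this kind.

Several ingredients are borrowed.

- Lemma 1.1 combines the decomposition of concave functions in [G-1] with sampling in the manner of [G-3].
- The layered network of Chapter 3 resembles the augmented trees of [K-1].
- Chapter 4 uses Zangwill's tree solutions for one sink [Z-1], the tolerance of random shifts to small errors [B-3], the short-cycle argument for greedy spanners [A-3], and a shrinking sequence of node sets as in [T-1].

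## CHAPTER 3

This chapter proves Theorem 1.1. We arrange the nodes in levels and make higher arcs much shorter, so that a shortest chain climbs once and descends once. Each node has few ways to climb, but nearby nodes always have one in common.

### 3.1 Algorithm

Let $\lambda=\lceil\log_2N\rceil$, $D=8\lambda$, $R=110\lambda$ and $\delta_j=R^j$. Scale the mileages so that all exceed $1$.

**Step 0:** Let $V_0$ be the set of all nodes. Let $V_j$ be a maximal subset of $V_{j-1}$ whose mutual distances exceed $\delta_j$. The *level* of a node is the last $j$ for which it lies in $V_j$. One node, the top, has infinite level.

**Step 1:** For each $j$ that is the level of some node other than the top, or lies below such a level, apply Lemma 1.2 with $C=V_{j+1}$ and $b=22\delta_j$. This gives shifts $\sigma^j_c$ and a function $\psi_j$.

**Step 2:** For each node $u$ of finite level $j$, choose the arcs from $u$ to all $c\in V_{j+1}$ such that
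$$d(u,c)+\sigma^j_c\le\psi_j(u)+14\delta_j\qquad\text{or}\qquad d(u,c)\le7\delta_j. \tag{3.1}$$
These arcs have *class* $j$ and *foot* $u$.

**Step 3:** Give the arcs of class $j$ length $4^{-j}$, and all unchosen arcs length $4$. Break ties by a perturbation small enough that every new shortest chain was shortest before.

### 3.2 Analysis

At most one node satisfies the second condition in (3.1). So each node other than the top is the foot of at least one and at most $D+1$ arcs.

For $u$ of level $j$ we have $\psi_j(u)\le\delta_{j+1}+88\lambda\delta_j$. Thus an arc of class $j$ has mileage at most $2\delta_{j+1}$. A chain that climbs through classes below $j$ has mileage at most $3\delta_j$.

A node of level at least $j$ can climb to the top with length at most $\frac43 4^{-j}$. In particular, unchosen arcs are never used. We may argue with the unperturbed lengths.

**Proposition 3.1:** Along a shortest chain the levels first strictly rise and then strictly fall. Either part may be empty.

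**Proof:** Chosen arcs join different levels. If an interior node of level $j$ had two higher neighbors, its two arcs would have total length $2\cdot4^{-j}$. Those neighbors can be joined through the top with length at most $\frac23 4^{-j}$. ||

**Proposition 3.2:** If $d(x,z)\le\delta_j$, then $P(x,z)$ uses only classes at most $j$.

**Proof:** We may suppose that the chain has a node of level at least $j$. Let $u$ and $v$ be the first and last such nodes. Then $d(u,v)\le7\delta_j$. If $u=v$ we are done. Otherwise they cannot both lie in $V_{j+1}$, so say that $u$ has level $j$. Every arc at $u$ has length at least $4^{-j}$.

If $v$ is higher, then $uv$ is an arc of class $j$, and it is the only shortest chain between them.

If $v$ also has level $j$, the node attaining $\psi_j(u)$ satisfies (3.1) for both $u$ and $v$. This gives a chain of length $2\cdot4^{-j}$. Any chain from $u$ to $v$ has distinct first and last arcs, each of length at least $4^{-j}$. So a shortest one consists of two arcs of class $j$. ||

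**Proof of Theorem 1.1:** Let $|K|\ge2$ and $T=\mathrm{St}(K)$. By Proposition 3.2, class $j$ occurs in chains between nodes of $K$ only if $\delta_{j-1}<T$. For such a $j$ put $\delta=\delta_{j-1}$, and divide $K$ into at most $3T/\delta$ groups of diameter at most $\delta$.

By Proposition 3.1, the foot $u$ of a used arc of class $j$ is reached by climbing from some $x\in K$. Fix the group of $x$ and a member $x^*$ of it. There are two cases.

(i) Suppose $u=x$, or the last arc of the climb has class below $j-1$, or that arc was chosen by the second condition in (3.1). Then $d(x^*,u)\le11\delta$. At most one node of $V_j$ is that close to $x^*$.

(ii) Otherwise the last arc comes from a node $v$ of level $j-1$ with $d(x^*,v)\le4\delta$, and
$$d(x^*,u)+\sigma_u^{j-1}\le\psi_{j-1}(v)+18\delta\le\psi_{j-1}(x^*)+22\delta .$$
There are at most $D$ such nodes $u$.

Hence the used arcs of class $j$ have mileage at most
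$$\frac{3T}{\delta}\,(D+1)^2\cdot2\delta_{j+1}=6R^2(D+1)^2\,T .$$
The classes with $\delta_{j+1}\le T/N^2$ contribute at most $T$ together, since there are fewer than $N^2/2$ arcs. Only $O(\log N)$ other classes occur. Therefore $\alpha=O(R^2D^2\log N)=O(\log^5N)$.

For bounded doubling dimension, take $R=110$ and all shifts zero. Every node is within $2\delta_{j+1}$ of $V_{j+1}$. So the nodes $c$ counted in Lemma 1.2 lie within $3\delta_{j+1}$ of $x$, and they are more than $\delta_{j+1}$ apart. Their number $D$ is therefore bounded by a constant. The same proof gives $\alpha=O(\log N)$. ||

## CHAPTER 4

In a general network the arcs chosen in Chapter 3 would become chains that cross one another, and the argument fails. Instead we build nested connected subnetworks, each far shorter in length than the one before. Each must roughly preserve distances between *all* of its nodes. Each must also be thin wherever the next one is far away.

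Subdivide every arc into unit arcs. Lengths on the unit arcs give lengths on the original arcs by addition, with the same shortest chains and the same values $\mathrm{St}(K)$. So let $G$ be connected, with unit mileages and at most $n=W+1$ nodes.

Put $\lambda=\lceil\log_2n\rceil$ and $A=100\lambda^2$. Write $B(X,t)$ for the set of nodes within distance $t$ of $X$, and $d_H$ for distance inside a subnetwork $H$. A *geodesic* is a chain of least mileage in $G$. An arc *touches* a set if it has an end there.

### 4.1 Forests Whose Branches Keep Apart

The first lemma uses an auxiliary concave cost problem as a tool.

**Lemma 4.1:** Let $Q$ be a nonempty node set and $b\ge1$. There are a set $Q'\supseteq Q$ with $|Q'|\le3|Q|$ and a forest $F$ that consists of $Q'$ and at most $|Q'|$ geodesics, called *branches*. The branches have their ends in $Q'$ and are otherwise disjoint. Moreover:

(a) Each tree of $F$ contains a node of $Q$ and has diameter at most $26b\lambda$.

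(b) Each ball of radius $b$ meets at most $8\lambda$ trees.

(c) If $u$ and $v$ lie on different branches, then one of them is within $A\,d(u,v)$ of an end of its branch.

**Proof:** Apply Lemma 1.2 to all the nodes, with $3b$ in place of $b$. Join each node $c$ to a new sink $o$ by an arc of mileage $\sigma_c$. The distance from $u$ to $o$ is then $\psi(u)\le12b\lambda$.

Send one unit from each node of $Q$ to $o$, in an integer flow. Let $y$ units cost
$$g(y)=y(A-\log_2y)$$
per mile, with $g(0)=0$ and with $g$ continued along its tangent beyond $2n$. This function is concave. Its increments between consecutive integers lie in $[A-\lambda-3,\,A]$, and $2g(y)-g(2y)=2y$ for $y\le n$.

By concavity, a cycle in the support can be removed without raising the cost, by circulating flow until an arc empties. So we may take a least-cost flow supported on a tree.

Delete $o$ to obtain $F$, whose trees are rooted at the former neighbors of $o$. Let $Q'$ consist of $Q$, the roots, and the nodes with two or more children. All leaves lie in $Q$, so $|Q'|\le3|Q|$. Cutting $F$ at $Q'$ gives the branches, and the flow along each branch is constant. We consider three changes of the flow.

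First, if a branch carrying $y$ were not a geodesic, moving its flow to a geodesic would save at least $g(y)\ge1$, by subadditivity.

Second, suppose that the route from $u\in F$ to $o$ had mileage above $\psi(u)+b$. Moving one unit to a shortest route would save at least
$$(A-\lambda-3)(\psi(u)+b)-A\psi(u)\ge96\lambda^2b-48\lambda^2b\ge1 .$$
So $d_F(u,c)+\sigma_c\le\psi(u)+b$, where $c$ is the root of $u$. This proves (a). If also $d(x,u)\le b$, then $d(x,c)+\sigma_c\le\psi(x)+3b$, which proves (b).

Third, let $u$ and $v$ be interior to different branches, carrying $y$ and $y'\ge y$ respectively. Let $\Pi$ be the chain from $u$ to $v$ in the tree that includes $o$. Every arc of $\Pi$ lies on the route from $u$ or from $v$ to $o$, so it carries at least $y$. Also $\Pi$ begins with some number $k$ of arcs that lead from $u$ to an end of its branch, and these carry exactly $y$.

Close $\Pi$ by a geodesic from $v$ to $u$, and circulate $y$ units in one direction or the other. Add the two resulting changes in cost. Each arc of $\Pi$ contributes at most $0$, and each of the first $k$ contributes $-2y$. The geodesic contributes at most $2Ay\,d(u,v)$. If $k>A\,d(u,v)$, one of the two directions therefore saves at least $1$. This proves (c). ||

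A least-cost flow is not needed for computation. Each failure of the lemma supplies a change that saves at least $1$. Repeating such changes and removing cycles takes time polynomial in $n$ and $b$, with $g$ evaluated to inverse-polynomial accuracy.

### 4.2 Shortcuts

Let $H'$ be a subnetwork, $s\ge1$ an integer and $\Lambda>0$. Put
$$r=(\lambda+1)s,\qquad\Theta=(2\lambda+2)(\Lambda+2r).$$
To *close* $H'$, start with $H=H'$. While $H$ has nodes $u,v$ with $d(u,v)\le s$ and $d_H(u,v)>\Theta$, add a geodesic between them, called a *shortcut*.

**Lemma 4.2:**

(a) At all times, every node of $H$ is within $H$-distance $\lambda s$ of $H'$.

(b) If the nodes of $H'$ in $B(X,r)$ can be covered by $\kappa$ sets of $H'$-diameter at most $\Lambda$, then at most $2\kappa$ shortcuts meet $X$.

**Proof:** Give the nodes of $H'$ depth $0$. Give the new nodes of a shortcut depth one more than the smaller depth of its two ends. A node of depth $k$ is within $H$-distance $ks$ of $H'$.

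For $k\le\lambda+1$, a node of depth at least $k$ has at least $2^k$ nodes within $H$-distance $ks$. Indeed, by induction each end of its shortcut had $2^{k-1}$ nodes within $(k-1)s$. These two sets were disjoint because $\Theta\ge2\lambda s$. Since $2^{\lambda+1}>n$, all depths are at most $\lambda$. This proves (a).

For (b), just before a shortcut is added, anchor each of its ends at a node of $H'$ within $H$-distance $\lambda s$. If the shortcut meets $X$, both anchors lie in $B(X,r)$. Regard it as an edge joining covering sets that contain the two anchors.

We may assume $\kappa\le n$. With more than $2\kappa$ edges, this multigraph has a subgraph of minimum degree at least three. It therefore has a cycle of at most $2\lambda+2$ edges, possibly a loop. The ends of the last shortcut added on this cycle were already within $H$-distance $\Theta$ of each other, a contradiction. ||

### 4.3 Thin Subnetworks

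Fix the integers
$$L=c\lambda^5,\qquad R=\Big\lceil\max\big(L,\,2^{\sqrt{\lambda\log_2\lambda}}\big)\Big\rceil,\qquad h=\lceil\log n/\log R\rceil,$$
where $c$ is a sufficiently large absolute constant.

**Proposition 4.1:** There is $\beta=O(27^h\lambda^4)$ with the following property. For every nonempty node set $Y$ and integer $S\ge1$, there are a connected subnetwork $H$ containing $Y$ and weights $\nu\ge0$ on its nodes such that:

(a) If $u,v\in H$, $0\le k\le h$ and $d(u,v)\le SR^k$, then $d_H(u,v)\le LSR^k/21$.

(b) The total weight is at most $\beta|Y|$.

(c) For $x\in H$ and each integer $1\le t\le n$, the set $U=\{u:d_H(x,u)<t\}$ is touched by at most $\beta t\,(1+\nu(U))$ arcs of $H$.

**Proof:** We work through $q=h+1$ stages, from large distances to small. For $p=1,\dots,q$ put
$$s_p=3SR^{q-p},\qquad r_p=(\lambda+1)s_p,\qquad b_p=5r_p,\qquad\Lambda_p=28\lambda(4A+2)b_p .$$
Begin with $H_0=Q_0=Y$. At stage $p$, apply Lemma 4.1 to $Q_{p-1}$ with $b=(4A+2)b_p$, obtaining $F_p$ and $Q_p$. Then close $H'_p=H_{p-1}\cup F_p$ with parameters $s_p,\Lambda_p$, obtaining $H_p$.

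Let $H=H_q$ and $Q=Q_q$, so that $|Q|\le3^q|Y|$. Since $s_1\ge n$, the network $H_1$ is connected. So are all later $H'_p$ and $H_p$.

*Distances.* We have $\Lambda_p=O(\lambda^4s_p)$, and the closing threshold is $\Theta_p=O(\lambda^5s_p)$. Every node of $H_p$ is within $H$-distance $2\Lambda_p$ of $H_{p-1}$. As $R\ge L$, every node of $H$ is within $H$-distance $s_p/3$ of $H_p$. Thus $d(u,v)\le s_p/3$ implies $d_H(u,v)\le\Theta_p+s_p$. This gives (a).

*Shortcuts in a ball.* Let $a_p$ be the largest number of shortcuts from stages $1,\dots,p$ that meet one ball $B(x,b_p)$, with $a_0=0$. Cover the nodes of $H'_p$ in $B(x,2b_p)$ as follows.

1. For each tree of $F_p$ that meets $B(x,(4A+2)b_p)$, take the nodes within $H'_p$-distance $4Ab_p$ of it. There are at most $8\lambda$ such sets. Within $B(x,2b_p)$ they cover $F_p$, which contains $Q_{p-1}$, and every node of an earlier branch that is within $4Ab_p$ of an end of that branch.
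2. For each earlier forest, the nodes in the ball that remain uncovered lie on one branch, by Lemma 4.1(c). This gives at most $q$ sets.
3. At most $a_{p-1}$ earlier shortcuts meet the ball. Take one set for each.

The sets in 2 and 3 have $H'_p$-diameter at most $4b_p$, because they lie on geodesics. So all the sets have diameter at most $\Lambda_p$. Lemma 4.2 gives $a_p\le a_{p-1}+2(8\lambda+q+a_{p-1})$, and hence
$$a_p\le3^q(8\lambda+q). \tag{4.1}$$

*Arcs near a set.* Write $|J[X]|$ for the number of arcs of $J$ with both ends in $X$. Let $1\le t\le2n$ be an integer. Let $X$ be either $Q$ or a single node farther than $(10A+5)t$ from $Q$. We claim that
$$|H[B(X,t)]|\le\beta_0\,t\,|X|,\qquad\beta_0=O(9^q\lambda^3). \tag{4.2}$$

Let $p$ be the last stage with $r_p\ge t$, and put $J_k=H_k\cup F_1\cup\dots\cup F_q$. We first show that, for $k>p$ and any node set $X'$,
$$|J_k[X']|\le3\,|J_{k-1}[B(X',2r_k)]|. \tag{4.3}$$
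This is clear if stage $k$ adds no shortcut. Otherwise $H'_k$ is connected and has diameter above $2s_k$.

Choose a maximal set of nodes of $H'_k$ in $B(X',r_k)$ with mutual $H'_k$-distances above $2s_k$, and let $\kappa$ be its size. The $H'_k$-balls of radius $s_k$ about these nodes are disjoint, and each contains at least $s_k$ arcs. Hence $\kappa s_k\le|J_{k-1}[B(X',2r_k)]|$. The balls of radius $2s_k$ form a cover as in Lemma 4.2. So at most $2\kappa$ new shortcuts meet $X'$, each with at most $s_k$ arcs. This proves (4.3).

Since $\sum_{k>p}2r_k\le4t$, repeated use of (4.3) gives
$$|H[B(X,t)]|\le3^q\,|J_p[B(X,5t)]| .$$
A geodesic has at most $12t$ arcs touching a ball of radius $5t$. Since $5t\le b_p$, the shortcuts in $J_p$ contribute at most $12a_pt|X|$ to the last count.

Now take one of the $q$ forests. Call a node of a branch *central* if it is farther than $10At$ from both ends. The central nodes in a ball of radius $5t$ lie on one branch, by Lemma 4.1(c). So at most $12t|X|$ arcs touch central nodes of $B(X,5t)$.

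It remains to count arcs with no central end. If $X=Q$, there are at most $(20At+1)|Q|$ of them in the whole forest. If $X$ is a single node far from $Q$, there are none in $B(X,5t)$. With (4.1), this proves (4.2).

*Weights.* For an arc $m$ of $H$, put $\mu(m)=1/(1+d(m,Q))$, where the distance is taken from the nearer end. Let $\nu(u)$ be the sum of $\mu$ over the arcs at $u$.

For each power of two $t$, the arcs with $t/2<1+d(m,Q)\le t$ have total $\mu$ at most $2\beta_0|Q|$, by (4.2). There are at most $\lambda+1$ relevant values of $t$, and (b) follows.

If $x$ is farther than $(10A+5)t$ from $Q$, then (c) follows from (4.2). Otherwise every arc touching $U$ has $\mu\ge1/((10A+6)t)$, so there are at most $(10A+6)\,t\,\nu(U)$ of them. ||

### 4.4 Algorithm

**Step 0:** Put $G_0=G$, and let $Y_1$ be the set of all nodes. Put $\gamma=3\beta\lambda R$.

**Step 1:** For $i=1,\dots,h$, apply Proposition 4.1 inside the network $G_{i-1}$, with $Y=Y_i$ and $S=21L^{i-1}$. Call the result $G_i$. Choose a nonempty set $Y_{i+1}$ of at most $\lceil|Y_i|/R\rceil$ nodes of $G_i$ that meets every set $U$ in part (c) with $\nu(U)\ge\gamma$.

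Such a choice exists. Draw $\lceil|Y_i|/R\rceil$ nodes independently, with probabilities proportional to $\nu$. Each of these sets is missed with probability at most $e^{-3\lambda}$, and there are at most $n^2$ of them. If there are none, any one node will do.

**Step 2:** Since $n\le R^h$, the set $Y_{h+1}$ is a single node. Call this network $G_{h+1}$.

**Step 3:** Number the arcs $m=1,\dots,M$. The *class* of $m$ is the last $i$ with $m\in G_i$. Give it the length
$$\ell_m=\theta^{\,i}(1+2^{-m}),\qquad\theta=2^{-M}/(4M).$$

### 4.5 Analysis

Write $d_i$ for distance in $G_i$, and $\rho_i(x)$ for the $d_i$-distance from $x\in G_i$ to $G_{i+1}$. Let $E_i(x,t)$ be the set of arcs of $G_i$ with an end at $d_i$-distance less than $t$ from $x$. With $a=\beta(1+\gamma)$, we have
$$|E_i(x,t)|\le at\qquad\text{for all integers }0\le t\le\rho_i(x). \tag{4.4}$$
For $i\ge1$ this holds because the corresponding set $U$ misses $Y_{i+1}$. For $i=0$ it holds because $\rho_0=0$.

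Distinct sets of class $i$ arcs differ in length by at least $2^{-M}\theta^i$. This exceeds the total length of all higher classes. Within one class, a set with fewer arcs is shorter. So shortest chains are unique, and a shortest chain between nodes of $G_i$ stays in $G_i$ and has as few arcs of class $i$ as possible.

For $x\in G_i$, the $\ell$-shortest chain from $x$ to $G_{i+1}$ has $\rho_i(x)$ arcs. Call its last node $\pi_i(x)$. All nodes on this chain have the same image under $\pi_i$. For any node $x$, put $x_0=x$ and $x_{i+1}=\pi_i(x_i)$.

If $P(x,z)$ meets $G_i$, its part in $G_i$ is $P(x_i,z_i)$. This follows by induction, because travel inside $G_{i+1}$ is too short to affect the choice of entry and exit. For $i\le h$ there are then two possibilities.

- The part avoids $G_{i+1}$. It then has at most $\min\{d_i(x_i,z_i),\ \rho_i(x_i)+\rho_i(z_i)\}$ arcs.
- The part meets $G_{i+1}$. Its class $i$ arcs then form the chains from $x_i$ to $x_{i+1}$ and from $z_i$ to $z_{i+1}$, and $\rho_i(x_i)+\rho_i(z_i)\le d_i(x_i,z_i)$.

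**Lemma 4.3:** Let $s\in\{1,R,\dots,R^h\}$, $i\le h$ and $d(x,z)\le s$. If $\rho_k(x_k)$ and $\rho_k(z_k)$ are at most $10L^ks$ for all $k<i$, then $d_i(x_i,z_i)\le L^is$.

**Proof:** By induction, $d_k(x_{k+1},z_{k+1})\le21L^ks$. Proposition 4.1(a) then gives $d_{k+1}(x_{k+1},z_{k+1})\le L^{k+1}s$. ||

**Proof of Theorem 1.2:** Let $|K|\ge2$, $T=\mathrm{St}(K)$ and $\Delta=L^hRT$.

Let $x,z\in K$, and suppose $P(x,z)$ meets $G_i$ with $i\le h$. Take the least power $s$ of $R$ with $s\ge d(x,z)$. At each $k<i$ the second possibility above holds, so induction with Lemma 4.3 gives $d_i(x_i,z_i)\le L^is\le\Delta$.

Consequently every used arc of class $i$ lies in one of the sets
$$E_i(x_i,\tau(x)),\qquad x\in K,\qquad\tau(x)=\min(\rho_i(x_i),\Delta).$$
Fix $i$ and a power of two $t$. We count the arcs contributed by those $x$ with $t\le\tau(x)<2t$.

If $t\le10L^h$, then $|K|\le2T$ and (4.4) bound the count by $40aL^hT$.

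Otherwise let $s$ be the largest power of $R$ with $10L^hs<t$. By Lemma 1.3, these nodes fall into at most $2T/s+1\le21\Delta/t$ groups of diameter at most $s$. Subdivide each group according to the first $k$ with $\rho_k(x_k)>10L^ks$. There is such a $k\le i$, because $\rho_i(x_i)\ge t$.

Consider one subgroup, and put $\delta=L^ks$, which is less than $t$. By Lemma 4.3, all its nodes $x_k$ are within $d_k$-distance $\delta$ of any one of them, say $u$. Also $\rho_k(u)>10\delta$.

Each node at $d_k$-distance in $(\delta,2\delta]$ from $u$ has its own arc leading toward $u$, and that arc lies in $E_k(u,2\delta)$. By (4.4) there are at most $2a\delta$ such nodes. So for some integer $j\in(\delta,2\delta]$, the set $C$ of nodes at distance exactly $j$ from $u$ has at most $2a$ members. Every chain in $G_k$ from one of the $x_k$ to $G_{k+1}$ passes through $C$.

If $k<i$, it follows that $x_{k+1}$ takes at most $2a$ values in the subgroup, and hence so does $x_i$. By (4.4) the subgroup contributes at most $4a^2t$ arcs.

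If $k=i$, we claim that
$$E_i(x_i,\tau(x))\subseteq E_i(u,2\delta)\cup\bigcup_{v\in C}E_i\big(v,\min(\rho_i(v),2t)\big).$$
Indeed, let $d_i(x_i,v')<\tau(x)$. Either $d_i(u,v')<j$, or a least-mileage chain in $G_i$ from $x_i$ to $v'$ passes through some $v\in C$. In the latter case
$$d_i(v,v')<\tau(x)-d_i(x_i,v)\le\min(\rho_i(v),2t).$$
This proves the claim. By (4.4) the subgroup contributes at most $6a^2t$ arcs.

We now sum over the groups, the $h+1$ values of $k$, the $h+1$ classes, and the at most $\lambda+1$ values of $t$. This gives
$$\alpha=O(h^2\lambda\,a^2RL^h).$$
Finally $h=O(\sqrt{\lambda/\log\lambda})$, so each of $\log a$, $\log R$ and $h\log L$ is $O(\sqrt{\lambda\log\lambda})$. ||

## CHAPTER 5

### 5.1 Limitations

(i) A common cost curve is necessary. Join two nodes by one arc costing $y$ and another costing $k$ for any positive flow. Whichever arc is made shorter, one of the requirements $1$ and $k^2$ is routed at $k$ times its optimal cost.

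(ii) The factor must grow with $N$. Universal lengths give an online Steiner tree algorithm, which joins each new terminal to the first by its fixed chain. So $\alpha=\Omega(\log N)$ for some metric networks [I-1], and $\alpha=\Omega(\log N/\log\log N)$ for some sets in the plane [A-2]. The planar bound in Theorem 1.1 is therefore within a factor $O(\log\log N)$ of the best possible.

(iii) Theorem 1.2 depends on the total mileage. It gives $N^{o(1)}$ when the mileages are integers bounded by a polynomial in $N$. We have not proved such a bound for unrestricted mileages.

### 5.2 Future Research Directions

The main question left open is whether every network has polylogarithmic universal lengths. In Chapter 4 each node enters the next subnetwork at a single place, and distances may grow by a factor $L$ at each of the $h$ levels. Chapter 3 avoids this loss by offering several entries of equal length. A way to provide such entries when trunk routes are forced to cross might close the gap.
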